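# Hypergraphon estimation error from a Gaussian integral

Claude

*Autonomous unpublished manuscript*

## 1 Notation and problem setting

We work in the setting of Lee [2021]. The main result of that note, Theorem 2.1 below, is proved here from Hoeffding's lemma and a Gaussian integral, with no covering argument. The same calculation gives the estimation error in its other three theorems, whose numbering we keep.

Fix integers $n\ge m\ge1$, and let $E\subset[n]^m$ consist of the tuples $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$ with distinct entries. All tensors indexed by $[n]^m$ are taken to vanish outside $E$. A hypergraphon is a symmetric measurable function $f\colon[0,1]^m\to[0,1]$. Together with latent variables $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$, independent and uniform on $[0,1]$, it determines the probability tensor

$$\Theta_{\boldsymbol\omega}=f(\xi_{\omega_1},\dots,\xi_{\omega_m}),\qquad\boldsymbol\omega\in E.\tag{1}$$

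We observe the symmetric adjacency tensor $\mathcal A$ of an undirected hypergraph. Given $\boldsymbol\xi$, we have $\mathcal A_{\boldsymbol\omega}\sim\mathrm{Bernoulli}(\Theta_{\boldsymbol\omega})$, independently over unordered hyperedges. The proofs also apply if all ordered entries are drawn independently.

**Definition 1.** Let $\alpha\in(0,1]$ and $L>0$. The class $\mathcal H(\alpha,L)$ consists of the hypergraphons with

$$|f(\boldsymbol x)-f(\boldsymbol y)|\le L\sum_{\ell=1}^m|x_\ell-y_\ell|^\alpha,\qquad\boldsymbol x,\boldsymbol y\in[0,1]^m.\tag{2}$$

A membership function $z\colon[n]\to[k]$ determines a linear space of block tensors,

$$V_z=\{X\colon X_{\boldsymbol\omega}=\mathcal C_{z(\omega_1),\dots,z(\omega_m)}\text{ on }E\text{ for some core }\mathcal C\in\mathbb R^{[k]^m}\},\qquad d_z:=\dim V_z\le k^m.$$

Let $\mathcal B_k$ be the set of tensors in $\bigcup_zV_z$ with entries in $[0,1]$. Lee denotes this set by $\mathrm{cut}(\mathcal P_k)$.

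It is convenient to rescale the Frobenius inner product and norm:

$$\langle X,Y\rangle=\frac1{8\,m!}\sum_{\boldsymbol\omega\in E}X_{\boldsymbol\omega}Y_{\boldsymbol\omega},\qquad\|X\|^2=\frac{\|X\|_F^2}{8\,m!}.$$

## 2 Probability tensor estimation

### 2.1 Under the hypergraphon model

We start with the usual approximation on a grid, as in Gao et al. [2015] and Lee [2021].

**Lemma 1** (Grid approximation)**.** Let $\Theta$ be given by (1) with $f\in\mathcal H(\alpha,L)$. For every $\boldsymbol\xi\in[0,1]^n$ and $k\ge1$, some $\Theta^*\in\mathcal B_k$ satisfies

$$\frac1{n^m}\|\Theta^*-\Theta\|_F^2\le m^2L^2k^{-2\alpha}.$$

*Proof.* Take $z(i)=\max(1,\lceil k\xi_i\rceil)$ and $\mathcal C_{\boldsymbol a}=f(\boldsymbol a/k)$. Since $|\xi_i-z(i)/k|\le1/k$, condition (2) bounds the error in each entry by $mLk^{-\alpha}$. □

The estimator is any least squares fit

$$\hat\Theta\in\operatorname*{arg\,min}_{X\in\mathcal B_k}\|\mathcal A-X\|_F^2.\tag{3}$$

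The idea of the next lemma is that the exponentiated least squares criterion is a Gaussian function on each $V_z$, with a random center and height but a fixed width. Its maximum therefore equals a fixed multiple of its integral, and an integral commutes with expectation.

**Lemma 2** (Exponential moment of the error)**.** Let $\mathcal A$ have independent hyperedges and any fixed mean $\Theta$. For every $k\ge1$ and every fixed $\Theta^*\in\mathcal B_k$,

$$\mathbb E\,e^{\|\hat\Theta-\Theta\|^2}\le k^n\,3^{k^m/2}\,e^{6\|\Theta^*-\Theta\|^2}.\tag{4}$$

*Proof.* Put $b=\|\Theta^*-\Theta\|^2$ and

$$\begin{aligned}G(X)&=\exp\big(\|X-\Theta\|^2+4\|\mathcal A-\Theta^*\|^2-4\|\mathcal A-X\|^2\big)\\&=\exp\big(8\langle\mathcal A-\Theta,X-\Theta^*\rangle+4b-3\|X-\Theta\|^2\big).\end{aligned}$$

The first expression and (3) give $e^{\|\hat\Theta-\Theta\|^2}\le G(\hat\Theta)$.

In our normalization, Hoeffding's lemma reads $\mathbb E\,e^{8\langle\mathcal A-\Theta,Y\rangle}\le e^{\|Y\|^2}$ for fixed $Y$ (Lemma 5). Apply it to the second expression and use $\|X-\Theta^*\|^2\le2\|X-\Theta\|^2+2b$. For each fixed $X$, this gives

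$$\mathbb E\,G(X)\le e^{6b-\|X-\Theta\|^2}.\tag{5}$$

Next, $\log G(X)$ is $-3\|X\|^2$ plus an affine function of $X$. Completing the square on $V_z$ gives $G(X)=G(X_z)e^{-3\|X-X_z\|^2}$ for some $X_z\in V_z$. Integrating in orthonormal coordinates of $V_z$, we obtain

$$\max_{V_z}G=\Big(\frac3\pi\Big)^{d_z/2}\int_{V_z}G(X)\,dX.\tag{6}$$

Since $\hat\Theta$ lies in some $V_z$, Tonelli's theorem with (5) and (6) yields

$$\mathbb E\,G(\hat\Theta)\le\sum_z\mathbb E\max_{V_z}G\le e^{6b}\sum_z\Big(\frac3\pi\Big)^{d_z/2}\int_{V_z}e^{-\|X-\Theta\|^2}dX.$$

The last integral equals $\pi^{d_z/2}e^{-\operatorname{dist}(\Theta,V_z)^2}\le\pi^{d_z/2}$. There are $k^n$ terms and $d_z\le k^m$, so (4) follows. □

Since $\frac12\log3<1$, Markov's inequality turns (4) into

$$\|\hat\Theta-\Theta\|_F^2\le6\|\Theta^*-\Theta\|_F^2+8\,m!\,(k^m+n\log k+t)\tag{7}$$

with probability at least $1-e^{-t}$, for every $t>0$. By Jensen's inequality, (7) also holds in expectation with $t=0$.

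**Theorem 2.1** (Hypergraphon model)**.** Let $\Theta$ be given by (1) with $f\in\mathcal H(\alpha,L)$, and let $\hat\Theta$ be the estimator (3) with $k=\lceil n^{m/(m+2\alpha)}\rceil$. Write

$$r_n=n^{\frac{-2m\alpha}{m+2\alpha}}+\frac{\log n}{n^{m-1}},\qquad C_0=6m^2L^2+2^{m+3}m!.$$

For every $C_2>0$, with $C_1=C_0+8\,m!\,C_2$, we have

$$\frac1{n^m}\|\hat\Theta-\Theta\|_F^2\le C_1r_n$$

with probability at least $1-\exp\big(-C_2(n\log n+n^{\frac{m^2}{m+2\alpha}})\big)$. Moreover, $n^{-m}\,\mathbb E\|\hat\Theta-\Theta\|_F^2\le C_0r_n$. Both bounds are uniform over $f\in\mathcal H(\alpha,L)$, and both hold conditionally on any value of $\boldsymbol\xi$.

*Proof.* Condition on $\boldsymbol\xi$ and take $\Theta^*$ from Lemma 1. Because $n^{m/(m+2\alpha)}\le k\le\min(n,2n^{m/(m+2\alpha)})$,

$$k^{-2\alpha}\le r_n,\qquad k^m+n\log k\le2^m\big(n^{\frac{m^2}{m+2\alpha}}+n\log n\big)=2^mn^mr_n.$$

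Apply (7) with $t=C_2n^mr_n$, and in expectation with $t=0$. The resulting bounds do not involve $\boldsymbol\xi$, so they also hold unconditionally. □

**Remark 1.** The rate is not new. It is due to Gao et al. [2015] for $m=2$, and the statement for general $m$ is that of Lee [2021]. Balasubramanian [2021] proves the expectation bound for Lipschitz hypergraphons, using balanced blocks. Oracle inequalities like (7) appear for matrices in Klopp et al. [2017] and Donier-Meroz et al. [2023]. These last three papers also treat sparse networks, as do Zhou and Zhu [2026] for block tensors. Lemma 2 does not give the improved rates of the sparse setting.

**Remark 2.** The earlier proofs first rearrange (3) into a bound involving the correlation of the noise with a data-dependent direction. They then control that correlation uniformly.

Lee splits the error at $\Theta^*$, normalizes $\hat\Theta-\Theta^*$, and takes a supremum over pairs of block tensors. That supremum is handled by a singular value decomposition, a tail bound based on nets, and a separate moment bound (Lemmas 6–8 there). The shortest account we know is Gao and Ma [2021, Section 2.2], for $m=2$ and $\Theta\in\mathcal B_k$. It splits the error at the projection of $\Theta$ onto the estimated blocks, which leaves two maxima to be bounded by an empirical process argument and a union bound.

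Lemma 2 needs neither the reduction to normalized directions nor a maximal inequality for them. The noise is tested only against a fixed tensor, in (5), and the maximum over cores is removed by the identity (6). The approximation error, the tail bound and the expectation bound all come from this one calculation.

**Remark 3.** Replacing a maximum by an integral is the method of mixtures of Robbins and Siegmund [1970], also called pseudo-maximization [de la Peña et al., 2007, Section 2.3]. Hsu et al. [2012] use a Gaussian integral to bound quadratic forms in sub-Gaussian noise. Their bound could replace the nets in the earlier proofs, after the reduction described in Remark 2. Integrating an exponentiated excess loss is familiar from Zhang [2006], and retaining a negative quadratic term is familiar from the offset method of Liang et al. [2015]. Our contribution is to apply these ideas directly to the criterion (3), through a function $G$ for which the replacement is exact.

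### 2.2 Under the stochastic block model

**Theorem 2.2** (Stochastic block model)**.** Let $1\le k\le n$, let $\mathcal A$ have independent hyperedges with mean $\Theta\in\mathcal B_k$, and let $\hat\Theta$ be the estimator (3) with this $k$. For every $C_2>0$,

$$\frac1{n^m}\|\hat\Theta-\Theta\|_F^2\le8\,m!\,(1+C_2)\left(\Big(\frac kn\Big)^m+\frac{\log k}{n^{m-1}}\right)$$

with probability at least $1-\exp(-C_2(n\log k+k^m))$. The bound holds in expectation with $C_2=0$.

**Remark 4.** Lee's Theorem 2.2 prints the constant in front of the first term only. We read it as multiplying both terms, as it does in the proof and in Lemma 4 of that note. See Wang and Zeng [2019] for the corresponding rate in tensor block models.

*Proof.* Take $\Theta^*=\Theta$ and $t=C_2(k^m+n\log k)$ in (7). □

## 3 Hypergraphon estimation

A tensor $X$ defines the step function $f_X(\boldsymbol x)=X_{\lceil nx_1\rceil,\dots,\lceil nx_m\rceil}$ on $(0,1]^m$. We measure the error of a function $h$ by

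$$\delta^2(h,f)=\inf_\tau\int_{(0,1]^m}|f(\tau(x_1),\dots,\tau(x_m))-h(\boldsymbol x)|^2\,d\boldsymbol x,$$

with the infimum over measure-preserving bijections $\tau$ of $[0,1]$. The passage from tensors to functions follows Klopp et al. [2017] and Lee [2021].

Let $g(\boldsymbol x)=f(\xi_{\lceil nx_1\rceil},\dots,\xi_{\lceil nx_m\rceil})$. This function agrees with $f_\Theta$ except on the cells with a repeated index, whose total measure is at most $\binom m2/n$. On those cells, bound the squared error of $f_{\hat\Theta}$ by $1$. Elsewhere, insert $g$ and use $(u+v)^2\le2u^2+2v^2$. This gives

$$\delta^2(f_{\hat\Theta},f)\le\frac2{n^m}\|\hat\Theta-\Theta\|_F^2+2\delta^2(g,f)+\frac{m^2}{2n}.\tag{8}$$

Section 2 bounds the expectation of the first term, so only the agnostic error $\delta^2(g,f)$ remains.

### 3.1 Hölder continuous hypergraphon

**Lemma 3** (Agnostic error, Hölder case)**.** If $f\in\mathcal H(\alpha,L)$, then $\mathbb E\,\delta^2(g,f)\le m^2L^2n^{-\alpha}$.

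*Proof.* We sort the vertices as in the earlier proofs, but work with ranks in place of order statistics. Let $R_i$ be the rank of $\xi_i$ in increasing order; ties have probability zero. Define $\tau(0)=0$ and

$$\tau(x)=\frac{R_i-1+u}n\qquad\text{for }x=\frac{i-1+u}n,\quad i\in[n],\ u\in(0,1].$$

This map permutes $n$ intervals of equal length. Given $\xi_i$, the count $R_i-1$ is $\mathrm{Binomial}(n-1,\xi_i)$, so

$$\mathbb E\big[(\tau(x)-\xi_i)^2\mid\xi_i\big]=\frac{(n-1)\xi_i(1-\xi_i)+(u-\xi_i)^2}{n^2}\le\frac1n.$$

By (2), the Cauchy–Schwarz inequality and Jensen's inequality, every $\boldsymbol x\in(0,1]^m$ satisfies

$$\mathbb E|f(\tau(x_1),\dots,\tau(x_m))-g(\boldsymbol x)|^2\le mL^2\sum_{\ell=1}^m\mathbb E|\tau(x_\ell)-\xi_{\lceil nx_\ell\rceil}|^{2\alpha}\le m^2L^2n^{-\alpha}.$$

Integrate over $\boldsymbol x$. □

**Theorem 3.1** (Integrated error, Hölder case)**.** Let $\Theta$ be given by (1) with $f\in\mathcal H(\alpha,L)$, and let $\hat\Theta$ be the estimator (3) with $k=\lceil n^{m/(m+2\alpha)}\rceil$. For a constant $C$ that depends only on $m$ and $L$,

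$$\mathbb E\,\delta^2(f_{\hat\Theta},f)\le C\left(n^{\frac{-2m\alpha}{m+2\alpha}}+\frac{\log n}{n^{m-1}}+\frac1{n^\alpha}\right).$$

*Proof.* Insert Theorem 2.1 and Lemma 3 into (8), and use $1/n\le n^{-\alpha}$. □

### 3.2 Piecewise constant hypergraphon

Let $\mathcal F(k)$ consist of the hypergraphons $f(\boldsymbol x)=\mathcal C_{\phi(x_1),\dots,\phi(x_m)}$ with $\phi\colon[0,1]\to[k]$ measurable. The next lemma uses the matching argument of Klopp et al. [2017] and Lee [2021], which we include for completeness.

**Lemma 4** (Agnostic error, piecewise constant case)**.** If $f\in\mathcal F(k)$, then $\mathbb E\,\delta^2(g,f)\le\frac m2\sqrt{k/n}$.

*Proof.* Put $\psi(x)=\phi(\xi_{\lceil nx\rceil})$, so that $g(\boldsymbol x)=\mathcal C_{\psi(x_1),\dots,\psi(x_m)}$. Let $\mu_a$ and $\hat\mu_a$ be the measures of $\phi^{-1}(a)$ and $\psi^{-1}(a)$. Choose sets $S_a\subset\psi^{-1}(a)$ and $T_a\subset\phi^{-1}(a)$, both of measure $\min(\mu_a,\hat\mu_a)$.

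By the isomorphism theorem for measures [Kechris, 1995, Theorem 17.41], two measurable subsets of $[0,1]$ of equal measure are related by a measure-preserving bijection, up to null sets. Apply this to each pair $(S_a,T_a)$ and to the complements of their unions, and combine the maps into $\tau$. To make $\tau$ a bijection of all of $[0,1]$, enlarge the two exceptional sets by a null set of cardinality continuum and its image, and match them arbitrarily.

Now $\phi\circ\tau=\psi$ outside a set of measure at most $1-\sum_a\min(\mu_a,\hat\mu_a)=\frac12\sum_a|\mu_a-\hat\mu_a|$. The integrand in $\delta^2(g,f)$ is at most $1$, and it vanishes unless some coordinate lies in that set. Since $n\hat\mu_a\sim\mathrm{Binomial}(n,\mu_a)$,

$$\mathbb E\,\delta^2(g,f)\le\frac m2\sum_{a=1}^k\mathbb E|\mu_a-\hat\mu_a|\le\frac m2\sum_{a=1}^k\sqrt{\frac{\mu_a}n}\le\frac m2\sqrt{\frac kn}.\qquad\square$$

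**Theorem 3.2** (Integrated error, piecewise constant case)**.** Let $1\le k\le n$, let $\Theta$ be given by (1) with $f\in\mathcal F(k)$, and let $\hat\Theta$ be the estimator (3) with this $k$. For a constant $C$ that depends only on $m$,

$$\mathbb E\,\delta^2(f_{\hat\Theta},f)\le C\left(\Big(\frac kn\Big)^m+\frac{\log k}{n^{m-1}}+\sqrt{\frac kn}\right).$$

*Proof.* Given $\boldsymbol\xi$, we have $\Theta\in\mathcal B_k$ with $z(i)=\phi(\xi_i)$. Insert Theorem 2.2 and Lemma 4 into (8), and use $1/n\le\sqrt{k/n}$. □

## 4 Technical lemma

The only property of the noise used above is the following form of the lemma of Hoeffding [1963].

**Lemma 5** (Hoeffding's lemma for hypergraphs)**.** Let $\mathcal A$ have independent hyperedges and mean $\Theta$. For every fixed tensor $Y$,

$$\mathbb E\,e^{8\langle\mathcal A-\Theta,Y\rangle}\le e^{\|Y\|^2}.$$

*Proof.* For $B\sim\mathrm{Bernoulli}(p)$, the function $\Lambda(s)=\log\mathbb E\,e^{s(B-p)}$ satisfies $\Lambda(0)=\Lambda'(0)=0$. Also $\Lambda''(s)=q(1-q)\le1/4$, where $q=pe^s/(1-p+pe^s)$. Hence $\Lambda(s)\le s^2/8$.

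For an $m$-element set $S\subset[n]$, let $\bar Y_S$ be the average of $Y_{\boldsymbol\omega}$ over the $m!$ orderings of $S$. Then $8\langle\mathcal A-\Theta,Y\rangle=\sum_S(\mathcal A_S-\Theta_S)\bar Y_S$ is a sum of independent terms, and

$$\log\mathbb E\,e^{8\langle\mathcal A-\Theta,Y\rangle}\le\frac18\sum_S\bar Y_S^2\le\frac1{8\,m!}\sum_{\boldsymbol\omega\in E}Y_{\boldsymbol\omega}^2=\|Y\|^2.$$

If all ordered entries are independent, applying the bound on $\Lambda$ entrywise gives the smaller exponent $\|Y\|^2/m!$. □
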